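# Max-Min Properties of the $j$th Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_0,\ldots,C_k$ be real or complex matrices. The $j$th singular value of $C_0+\sum_{i=1}^k\alpha_iC_i$ is a maximum over $j$-dimensional subspaces, and we ask whether this maximum can be interchanged with the infimum over the coefficients. With one real coefficient it can, for every $j$. With two real coefficients the interchange may fail by an unbounded factor, even for commuting normal matrices. With one complex coefficient and $j\ge2$, the max-min value may vanish while the min-max value does not. The main theorem shows what survives for arbitrary matrices: there is a single $j$-dimensional subspace on which every linear combination of $C_0,\ldots,C_k$ is bounded below by its own $(j+k)$th singular value, divided by a constant that depends only on $j$ and $k$. Over the complex numbers the index $j+k$ in this theorem cannot be lowered, and for $k=1$ the best constant lies between $\sqrt{j+1}$ and $6\sqrt{j+1}$.

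**Key words.** singular values, Courant–Fischer theorem, minmax, GMRES, controllability, hyperdeterminant

**AMS subject classifications.** 15A18, 15A22, 49K35, 65F10

## 1. Introduction

The sharpness of a bound for an iterative method is usually tested on one starting vector. One can also ask for a whole subspace of bad starting vectors. After $k$ steps with matrix $A$ and initial residual $r$, the GMRES method has residual norm $\min_p\|p(A)r\|$, where $p$ has degree at most $k$ and $p(0)=1$. By the Courant–Fischer theorem, the $j$th largest singular value of a matrix $C$ is

$$\sigma_j(C)=\max_{\dim S=j}\ \min_{w\in S,\ \|w\|=1}\|Cw\|.$$

Hence every $j$-dimensional subspace contains a unit vector whose residual norm is at most $\inf_p\sigma_j(p(A))$. Is there a subspace in which no vector does better?

A question of the same form occurs in control theory. A pair $(A,B)$ is controllable if and only if $\ker B^*$ contains no eigenvector of $A^*$. The distance from a complex $n$-by-$n$ matrix $A$ to the matrices that cannot be controlled by any $B$ with $p$ columns is

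$$\delta_p(A)=\min_{\lambda\in\mathbb C}\sigma_{n-p}(A-\lambda I).$$

For a fixed $B$, the smallest perturbation of $A$ that destroys controllability has norm $\min\|(A^*-\lambda I)w\|$, the minimum being over $\lambda$ and unit vectors $w\in\ker B^*$; compare [3]. Each matrix at distance less than $\delta_p(A)$ from $A$ can be controlled with $p$ inputs. Can one input matrix control them all?

Both questions are cases of the following one. Given $m$-by-$n$ matrices $C_0,\ldots,C_k$, write $C(\alpha)=\sum_{i=0}^k\alpha_iC_i$ and define

$$\beta_j=\max_{\dim S=j}\ \inf_{\alpha:\ \alpha_0=1}\ \min_{w\in S,\ \|w\|=1}\|C(\alpha)w\|,\qquad \mu_j=\inf_{\alpha:\ \alpha_0=1}\sigma_j(C(\alpha)).$$

Then $\beta_j\le\mu_j$. When does equality hold, and how small can $\beta_j$ be when it fails?

For $j=1$ this is the problem of Greenbaum and Gurvits [9]. Working with real matrices, they proved equality when $k=1$ and when the matrices are normal and commute. Equality also holds for one complex coefficient [1], [11]. It may fail for GMRES [4], [15], and Faber, Liesen, and Tichý [5] give general criteria for it. All of this work concerns $j=1$. For $j>1$, the closest result we know is the theorem of Li and Sze [10] on isotropic subspaces of a pair of Hermitian forms.

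We first show that $\beta_j=\mu_j$ for all $j$ when there is one real coefficient. Examples then show that neither of the other two positive results extends to all $j$. The main theorem states that, with no assumption on the matrices, there is a $j$-dimensional subspace $S$ such that

$$\|C(\alpha)w\|\ \ge\ \frac{\sigma_{j+k}(C(\alpha))}{\gamma}\,\|w\|\qquad\text{for all }\alpha\text{ and all }w\in S,\tag{1}$$

where $\gamma$ depends only on $j$ and $k$. In particular,

$$\mu_{j+k}/\gamma\ \le\ \beta_j\ \le\ \mu_j.\tag{2}$$

Over $\mathbb C$ the index in (1) is optimal, and for $k=1$ the best $\gamma$ has order $\sqrt j$. For the control problem, this means that one additional input guarantees the radius $\delta_p(A)/(6\sqrt{n-p})$. Without the additional input no fixed fraction of $\delta_p(A)$ is guaranteed, even for $n=4$.

In what follows $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $k\ge1$, and $1\le j\le n$. Matrices, subspaces, and coefficients are over $\mathbb F$ unless we say otherwise. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudoinverse. Singular values with index greater than $\min\{m,n\}$ are zero. We use repeatedly the fact that a sequence of $j$-dimensional subspaces has a convergent subsequence.

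Theorems and examples are in Section 2, and remaining questions are in Section 3.

## 2. Main theorems

The case of one real coefficient rests on a property of Hermitian pencils.

**Lemma 2.1.** *Let $M$ and $J$ be Hermitian matrices over $\mathbb F$, with $J$ nonsingular. If $M+tJ$ has at least $j$ nonnegative eigenvalues for every real $t$, then there is a $j$-dimensional subspace over $\mathbb F$ on which $x^*Jx=0$ and $x^*Mx\ge0$.*

*Proof.* By compactness, it suffices to prove the conclusion for a sequence of matrices $M'\to M$ with $M'-M$ positive definite. The discriminant of the characteristic polynomial of $J^{-1}M'$ is a nonzero polynomial in $M'$. We may therefore assume that $J^{-1}M$ has distinct eigenvalues and that $M+tJ$ always has at least $j$ positive eigenvalues.

Eigenvectors of $J^{-1}M$ for eigenvalues $\xi$ and $\eta$ are orthogonal for both forms unless $\xi=\bar\eta$. Thus the space splits over $\mathbb F$, orthogonally for both forms, into lines belonging to real eigenvalues and planes belonging to conjugate pairs. The form $J$ is nonsingular on each summand.

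On a plane, $J$ is indefinite and $M+tJ$ is nonsingular for all real $t$. Hence $M+tJ$ has exactly one positive eigenvalue there. In a suitable basis and for a suitable real $t$,

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad M+tJ=\begin{pmatrix}a&ib\\-ib&c\end{pmatrix},\qquad ac<b^2,$$

with $a,b,c$ real. The plane contains a vector with $x^*Jx=0$ and $x^*Mx>0$. Indeed, if $\mathbb F=\mathbb R$, then $b=0$ and one of the basis vectors will do. If $\mathbb F=\mathbb C$, then $J$ vanishes on the vectors $(x_1,ix_2)$ with $x_1,x_2$ real, and on these $M$ gives the indefinite form $ax_1^2-2bx_1x_2+cx_2^2$.

If there are at least $j$ planes, we are done. Otherwise let there be $j-l$ of them. After scaling the vectors that span the lines, the values of $M+tJ$ on them are

$$t-a_1,\ t-a_2,\ \ldots\qquad\text{and}\qquad b_1-t,\ b_2-t,\ \ldots,$$

where $a_1\le a_2\le\cdots$ and $b_1\ge b_2\ge\cdots$. At least $l$ of these values are positive for each $t$. Letting $t\to\pm\infty$ shows that each list has at least $l$ members.

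We have $a_i<b_{l+1-i}$ for $i=1,\ldots,l$, since otherwise at most $(i-1)+(l-i)$ values would be positive at $t=a_i$. The sum of the two corresponding vectors therefore satisfies $x^*Jx=0$ and $x^*Mx>0$. These $l$ sums and the vectors taken from the planes span the required subspace. □

For $\mathbb F=\mathbb C$ the lemma follows from [10, Theorem 3.1], where a similar pairing is used. The proof above covers real subspaces as well.

**Theorem 2.2.** *Let $C_0$ and $C_1$ be $m$-by-$n$ matrices over $\mathbb F$. For every $j\le n$,*

$$\inf_{t\in\mathbb R}\sigma_j(C_0+tC_1)=\max_{\dim S=j}\ \inf_{t\in\mathbb R}\ \min_{w\in S,\ \|w\|=1}\|(C_0+tC_1)w\|.$$

*Proof.* Let $\mu$ denote the left side. We need a subspace on which every $C_0+tC_1$ is bounded below by $\mu$.

Suppose first that $C_1$ has full column rank. On pairs $(x,y)\in\mathbb F^n\times\mathbb F^n$, consider the Hermitian form

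$$\|(C_0+tC_1)x\|^2-\mu^2\|x\|^2-\|C_1(y-tx)\|^2.\tag{3}$$

The terms in $t^2$ cancel, so its matrix is $M+tJ$, where

$$J=\begin{pmatrix}C_0^*C_1+C_1^*C_0&C_1^*C_1\\ C_1^*C_1&0\end{pmatrix}$$

is nonsingular. For each $t$, the form (3) is nonnegative on the pairs $(x,tx)$ with $x$ in the span of the first $j$ right singular vectors of $C_0+tC_1$.

By Lemma 2.1 there is a $j$-dimensional space of pairs on which (3) is nonnegative for all real $t$. In this space $x=0$ implies $y=0$. Its first components therefore form a $j$-dimensional subspace, and on it $\|(C_0+tC_1)x\|\ge\mu\|x\|$.

In general, append the rows of $t\eta I$ to $C_0+tC_1$. No singular value decreases, and the first case applies for $\eta>0$. Take a limit of the resulting subspaces as $\eta\to0$. □

For $j=1$ and real matrices this is [9, Theorem 2.5]. The theorem of [9] on commuting normal matrices has no such extension.

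**Example 1.** Let $Z=\{a+ib:\ a,b=1,\ldots,N\}$ with $N\ge3$, and regard $\mathbb C^Z$ as a real space of dimension $n=2N^2$. The real matrices representing

$$C_0=\operatorname{diag}(z)_{z\in Z},\qquad C_1=-I,\qquad C_2=-iI$$

are nonsingular, normal, and commuting. With $\alpha_0=1$ and $\lambda=\alpha_1+i\alpha_2$, the singular values of $C(\alpha)$ are the numbers $|z-\lambda|$, each taken twice. Hence $\mu_{n-2}=1/2$. We claim that

$$\beta_{n-2}\le(\log(N/2))^{-1/2}.$$

A subspace of codimension two has an equation $\sum_zB_zw_z=0$, with real 2-by-2 blocks $B_z$. Suppose that every $C(\alpha)$ with $\alpha_0=1$ is bounded below on it by $\beta>0$. Take $\lambda=z\in Z$. Then $B_z$ must be invertible, since $C(\alpha)$ annihilates vectors supported at $z$.

Given a unit vector $y\in\mathbb R^2$, put $w_{z'}=B_{z'}^Ty/|z'-z|^2$ for $z'\ne z$, and solve the equation for $w_z$. Then

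$$\|C(\alpha)w\|^2=-y^TB_zw_z=T,\qquad T=\sum_{z'\ne z}\frac{\|B_{z'}^Ty\|^2}{|z'-z|^2}.$$

Since $T\ge\beta^2\|w_z\|^2$, the Cauchy–Schwarz inequality gives $\|B_z^Ty\|^2\ge\beta^2T$. Sum over an orthonormal basis of vectors $y$, and choose $z$ with $\|B_z\|_F$ least. We obtain

$$\beta^{-2}\ \ge\ \sum_{z'\ne z}|z'-z|^{-2}\ \ge\ \sum_{l=1}^{\lfloor N/2\rfloor}\frac{2l+1}{2l^2}\ \ge\ \log(N/2),$$

where the middle inequality counts the points in one quadrant at $z$.

The restriction to a real coefficient in Theorem 2.2 is also essential.

**Example 2.** Let $\mathbb F=\mathbb C$, $p\ge1$, and $q\ge2$. For $x=(x_0,\ldots,x_q)$ with $x_i\in\mathbb C^p$, define

$$(C_0+\lambda C_1)x=(x_1-\lambda x_0,\ \ldots,\ x_q-\lambda x_{q-1}).\tag{4}$$

The Gram matrix of the rows consists of $p$ copies of a tridiagonal Toeplitz matrix, whose least eigenvalue is $1+|\lambda|^2-2|\lambda|\cos\frac{\pi}{q+1}$. Thus

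$$\mu_{pq}=\sin\frac{\pi}{q+1}.\tag{5}$$

The kernel of (4) consists of the vectors $K(\lambda)v=(v,\lambda v,\ldots,\lambda^qv)$, and $\|K(\lambda)v\|=\kappa(\lambda)\|v\|$ with $\kappa(\lambda)^2=\sum_{i=0}^q|\lambda|^{2i}$.

Suppose that (4) is bounded below by $\beta>0$, for all $\lambda$, on a subspace $S$ of dimension $pq-r$. Taking $\lambda=0$ shows that $\beta\le1$. Write $S=\ker B$, where $B$ has $p+r$ orthonormal rows, and put $F(\lambda)=BK(\lambda)$.

Split $K(\lambda)v=w+e$, with $w\in S$ and $e\perp S$. Then $\|e\|=\|F(\lambda)v\|$ and $\beta\|w\|\le(1+|\lambda|)\|e\|$. Consequently

$$\|F(\lambda)v\|\ \ge\ \frac{\beta\,\kappa(\lambda)}{2+|\lambda|}\,\|v\|.\tag{6}$$

If $r=0$, this makes $\det F$ an unbounded polynomial without zeros, which is impossible. Taking $p=1$ and $q=j$, we find that $\beta_j=0<\mu_j$ occurs for every $j\ge2$.

We turn to the proof of (1). It needs a form of Jensen's inequality in several variables. Put $H_k=1+\frac12+\cdots+\frac1k$. If $g$ is a standard complex Gaussian vector in $\mathbb C^{k+1}$, then $\|g\|^2$ and $|g_1|^2$ have gamma distributions with shapes $k+1$ and $1$. It follows that

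$$\mathbb E\log\|g\|-\mathbb E\log|g_1|=H_k/2.\tag{7}$$

**Lemma 2.3.** *Let $f$ be a polynomial on $\mathbb C^{k+1}$ with $f(0)\ne0$ and $f(s_*)=0$. For every $\rho>0$, the mean of $\log|f|$ over the sphere $\|s\|=\rho$ is at least*

$$\log|f(0)|+\log\frac{\rho}{\|s_*\|}-\frac{H_k}{2}.$$

*Proof.* Rotate so that $s_*$ lies on the first coordinate axis, and write $s=(s_1,s')$. By subharmonicity, the mean of $\log|f(s_1,e^{i\theta}s')|$ over $\theta$ is at least $\log|f(s_1,0)|$. By Jensen's formula, the mean of the latter over the argument of $s_1$ is at least $\log|f(0)|+\log(|s_1|/\|s_*\|)$. By (7), the mean of $\log|s_1|$ over the sphere is $\log\rho-H_k/2$. □

We also use the hyperdeterminant of boundary format; see [6, Chapter 14] or [13, Sections 4 and 6]. This is a nonzero polynomial $\operatorname{Det}(P_0,\ldots,P_k)$ in the entries of $k+1$ complex $(j+k)$-by-$j$ matrices, with the following properties.

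- **(D1)** It vanishes if and only if $\sum_i\alpha_iP_i$ has dependent columns for some nonzero $\alpha\in\mathbb C^{k+1}$.
- **(D2)** $\operatorname{Det}(P_0X,\ldots,P_kX)=(\det X)^d\operatorname{Det}(P_0,\ldots,P_k)$ for every $j$-by-$j$ matrix $X$, where $d=\binom{j+k}{k}$.

**Theorem 2.4.** *Let $C_0,\ldots,C_k$ be arbitrary $m$-by-$n$ matrices over $\mathbb F$, and let $j\le n$. There is a $j$-dimensional subspace $S\subset\mathbb F^n$ such that*

$$\sigma_{j+k}(C(\alpha))\,\|w\|\le\gamma\,\|C(\alpha)w\|\qquad\text{for all }\alpha\in\mathbb F^{k+1}\text{ and }w\in S,$$

*where*

$$\gamma=3(k+1)\binom{j+k}{k}^{1/2}\quad\text{if }\mathbb F=\mathbb C,\qquad\gamma=5(k+1)\binom{j+k}{k}\quad\text{if }\mathbb F=\mathbb R.$$

*In particular, (2) holds.*

*Proof.* We may assume that $j+k\le n$. Append the blocks of rows $\eta\alpha_0I,\ldots,\eta\alpha_kI$ to $C(\alpha)$. It suffices to prove the theorem for $\eta>0$ and take a limit of subspaces as $\eta\to0$. We may therefore assume that the block row $[C_0,\ldots,C_k]$ has full column rank. There are four steps.

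**1. Choice of the subspace.** Let $G$ be a $(j+k)$-by-$m$ matrix of independent standard complex Gaussian entries, also when $\mathbb F=\mathbb R$. For a complex $n$-by-$j$ matrix $W$, define

$$\Phi(W)=\mathbb E\log|\operatorname{Det}(GC_0W,\ldots,GC_kW)|.$$

If $W$ has rank $j$, the map $G\mapsto(GC_iW)_{i=0}^k$ is onto. The hyperdeterminant is then a nonzero polynomial in $G$, so $\Phi(W)$ is finite. The positive part of the integrand has an integrable bound, locally uniformly in $W$. Thus $\Phi$ is upper semicontinuous by Fatou's lemma, and the interchanges of integrals below are justified.

Let $W$ maximize $\Phi$ among matrices over $\mathbb F$ with orthonormal columns, and let $S$ be its range.

Fix $\alpha\ne0$ and a unit vector $w\in S$. By (D2) we may assume that $W=[W',w]$. Put

$$C=C(\alpha),\qquad \epsilon=\|Cw\|>0,\qquad\sigma=\sigma_{j+k}(C).$$

We may assume that $\sigma>\epsilon$, and we set $\tau=(\sigma^2-\epsilon^2)^{1/2}$.

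Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $CW'$, and let $\hat C=\Pi C$. Since $C-\hat C$ has rank at most $j-1$, we have $\sigma_{k+1}(\hat C)\ge\sigma$. With $Q=I-WW^*$, the relation $\hat CW'=0$ gives

$$\hat C\hat C^*=\hat CQ\hat C^*+(\hat Cw)(\hat Cw)^*.$$

Hence $\sigma_{k+1}(\hat CQ)\ge\tau$. Let $V$ consist of the first $k+1$ right singular vectors of $\hat CQ$. Its columns lie in $\mathbb F^n$, are orthonormal, and are orthogonal to $S$. Moreover,

$$\|\hat CVs\|\ge\tau\|s\|,\qquad s\in\mathbb C^{k+1}.\tag{8}$$

We shall estimate from both sides the function

$$u(s)=\Phi([W',w+Vs])-\Phi(W).$$

**2. An upper bound.** If $\mathbb F=\mathbb C$, normalize the last column. Maximality and (D2) give

$$u(s)\le\frac d2\log(1+\|s\|^2).\tag{9}$$

If $\mathbb F=\mathbb R$, we claim that for complex $s$ with $\|s\|\le1$,

$$u(s)\le d\log(1+\|s\|).\tag{10}$$

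After multiplication by a scalar of modulus one, $w+Vs$ takes the form $ae_1+ibe_2$. Here $a\ge b\ge0$, and $e_1,e_2$ are real orthonormal vectors orthogonal to the columns of $W'$. Let

$$x(\zeta)=\tfrac12(1+\zeta)e_1+\tfrac i2(1-\zeta)e_2.$$

For $\zeta=e^{2i\theta}$ this equals $e^{i\theta}(e_1\cos\theta+e_2\sin\theta)$. Thus $\Phi([W',x(\zeta)])\le\Phi(W)$ on the unit circle. The left side is subharmonic in $\zeta$, so the inequality holds in the disk.

At $\zeta=(a-b)/(a+b)$ we have $x(\zeta)=(ae_1+ibe_2)/(a+b)$, and therefore $u(s)\le d\log(a+b)$. Finally,

$$a^2+b^2=1+\|s\|^2,\qquad a^2-b^2=|1+s^Ts|\ge1-\|s\|^2.$$

These relations give $ab\le\|s\|$, hence $a+b\le1+\|s\|$, which proves (10).

**3. A zero near the origin.** Let $f_G(s)$ be the hyperdeterminant of the matrices $GC_i[W',w+Vs]$. Almost surely $f_G(0)\ne0$.

Condition on $G(I-\Pi)$, which is independent of $G\Pi$ and determines $GCW'$. The latter matrix has rank $j-1$ almost surely. Let the $k+1$ columns of $Y$ be an orthonormal basis for the orthogonal complement of its range. Then $Y^*GC=\Gamma\hat C$, where $\Gamma=Y^*G\Pi$ is a standard Gaussian map from the range of $\Pi$ to $\mathbb C^{k+1}$.

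By (8), the matrix $\Gamma\hat CV$ is almost surely invertible. Define

$$s_*=-(\Gamma\hat CV)^{-1}\Gamma\hat Cw.$$

Then $GC(w+Vs_*)$ lies in the range of $GCW'$. By (D1), $f_G(s_*)=0$.

To estimate $s_*$, let the columns of $R$ be an orthonormal basis for the range of $\hat CV$. Write $\hat Cw=Rt+e$, with $R^*e=0$. Then $\|t\|^2+\|e\|^2\le\epsilon^2$, and by (8),

$$\tau\|s_*\|\le\|\hat CVs_*\|=\|t+(\Gamma R)^{-1}\Gamma e\|.$$

The kernel of a standard Gaussian $(k+1)$-by-$(k+2)$ matrix is a uniformly distributed line. Hence $(\Gamma R)^{-1}\Gamma e$ is distributed as $\|e\|g/g_0$, where $g\in\mathbb C^{k+1}$ and $g_0\in\mathbb C$ are independent standard Gaussians.

The last norm in the display is therefore distributed as $\big\|g_0t+\|e\|g\big\|/|g_0|$. The vector in the numerator is Gaussian with covariance $tt^*+\|e\|^2I\le\epsilon^2I$. By (7),

$$\mathbb E\log\|s_*\|\le\log(\epsilon/\tau)+H_k/2.\tag{11}$$

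**4. Comparison.** Apply Lemma 2.3 to $f_G$ and take expectations. By (11), the mean of $u$ over the sphere $\|s\|=\rho$ is at least

$$\log(\rho\tau/\epsilon)-H_k.$$

Compare this with (9) at $\rho=d^{-1/2}$, or with (10) at $\rho=1/d$. We obtain

$$\tau/\epsilon\le\exp(H_k+\tfrac12)\sqrt d\quad(\mathbb F=\mathbb C),\qquad\tau/\epsilon\le\exp(H_k+1)\,d\quad(\mathbb F=\mathbb R).$$

The sequence $H_k-\log(k+1)$ increases to Euler's constant, so $\exp(H_k)<1.79(k+1)$. Thus $\sigma^2/\epsilon^2=1+\tau^2/\epsilon^2$ is at most $1+8.72(k+1)^2d$ in the first case and $1+23.7(k+1)^2d^2$ in the second. Since $k\ge1$ and $d\ge2$, it follows that $\sigma\le\gamma\epsilon$. □

Several ideas in this proof have antecedents. Ortega-Moreno [12] and Glazyrin, Karasev, and Polyanskii [7, Theorem 1.2] show that a point where a complex form of degree $d$ has largest modulus on the unit sphere lies at angle at least $\arcsin d^{-1/2}$ from its zeros. Such results keep a point away from a fixed variety. Here $C(\alpha)$ may have small singular values but no kernel, and the average over $G$ supplies the zeros.

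Maximizing a determinant to control singular values is the maximal volume principle [8], and averaged logarithms of resultants are used to define heights [14]. Inequality (10) is a classical estimate for polynomials bounded on a real sphere. For $j=1$, Theorem 2.4 is a quantitative form of the known fact [2] that $k+1$ locally linearly dependent operators have a nontrivial combination of rank at most $k$.

We can now answer the question on controllability.

**Corollary 2.5.** *Let $A$ be a complex $n$-by-$n$ matrix, and let $1\le p\le n-2$. There is an $n$-by-$(p+1)$ matrix $B$ such that $(A+E,B)$ is controllable whenever*

$$\|E\|<\frac{\delta_p(A)}{6\sqrt{n-p}}.$$

*If $A$ is Hermitian, there is an $n$-by-$p$ matrix $B$ that works for all complex $E$ with $\|E\|<\delta_p(A)$.*

*Proof.* Apply Theorem 2.4 with $C_0=A^*$, $C_1=-I$, and $j=n-p-1$. Choose $B$ with $\ker B^*=S$. If a unit vector $w\in S$ satisfied $(A+E)^*w=\lambda w$, then $\|(A^*-\lambda I)w\|\le\|E\|$, contrary to the theorem.

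If $A$ is Hermitian, then $\|(A-\lambda I)w\|\ge\|(A-(\operatorname{Re}\lambda)I)w\|$. We may therefore use Theorem 2.2 instead, with $j=n-p$. □

For general matrices the additional input cannot be omitted.

**Example 3.** For $L\ge1$, let $A^*(w_0,w_1,w_2,w_3)=(w_1,w_2,Lw_3,0)$. The Gram matrix of the first three rows of $A^*-\lambda I$ exceeds that of (4), with $p=1$ and $q=3$, by $\operatorname{diag}(0,0,L^2-1)$. Hence $\delta_1(A)\ge1/\sqrt2$. However, the best radius attainable with one input tends to zero as $L\to\infty$.

Suppose not. Then along a sequence $L\to\infty$ there are hyperplanes on which $A^*-\lambda I$ is bounded below by a fixed $c>0$, for all $\lambda$. In the variables $x=(w_0,w_1,w_2,Lw_3)$, a limiting hyperplane $T$ satisfies

$$\sum_{i=1}^3|x_i-\lambda x_{i-1}|^2\ge c^2\big(|x_0|^2+|x_1|^2+|x_2|^2\big),\qquad x\in T,\ \lambda\in\mathbb C.$$

So $T$ contains no vector $(1,\lambda,\lambda^2,\lambda^3)$, which forces $T=\{x_0=0\}$. But then $(0,\lambda,\lambda^2,\lambda^3)$ violates the inequality for large $|\lambda|$.

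The last theorem shows how far Theorem 2.4 can be improved over the complex numbers.

**Theorem 2.6.** *Let $\mathbb F=\mathbb C$.*

*(a) For every $j$ and $k$, Theorem 2.4 becomes false if $\sigma_{j+k}$ is replaced by $\sigma_{j+k-1}$, whatever the constant.*

*(b) For $k=1$ and every $j$, the constant in Theorem 2.4 must be at least $\sqrt{j+1}$. If $\sigma_{j+1}$ is replaced by $\sigma_{j+r}$, with $r\ge1$, it must be at least $\sqrt{(j+r)/r}$.*

*(c) For $k=1$, the exponent $1/2$ is optimal even in (2). Specifically, for $j=q4^q-1$ with $q\ge2$, there is a pencil with $\mu_{j+1}>0$ and*

$$\frac{\beta_j}{\mu_{j+1}}\le\frac{3q^{3/2}(q+1)}{\sqrt{j+1}}=O\!\left(\frac{(\log j)^{5/2}}{\sqrt j}\right).$$

*Proof.* For (a), take $C(\alpha)=[\alpha_0I,\ldots,\alpha_kI]$, with $I$ of order $j+k-1$. Then $\sigma_{j+k-1}(C(\alpha))=\|\alpha\|$. On any $j$-dimensional subspace, $C(\alpha)w=0$ is a system of $j+k-1$ bilinear equations on $\mathbb P^k\times\mathbb P^{j-1}$. This variety has dimension $j+k-1$, and the equations are hyperplane sections in its Segre embedding. They therefore have a common solution.

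For the other parts, let $F(\lambda)$ be a matrix polynomial that has full column rank for every $\lambda$ and has $r$ more rows than columns. Put $h=\log\det F^*F$ and $\Pi=I-FF^+$. Differentiating, and using the fact that $\Pi$ has rank $r$, we get

$$\Delta h=4\operatorname{tr}\big((F^*F)^{-1}F'^*\Pi F'\big)=4\|\Pi F'F^+\|_F^2\le4r\|\Pi F'F^+\|^2.\tag{12}$$

For (b), take $C(\alpha)=[\alpha_0I,\alpha_1I]$, with $I$ of order $j+r$, so that $\sigma_{j+r}(C(\alpha))=\|\alpha\|$. Suppose that a $j$-dimensional subspace works with constant $\gamma$. Split an orthonormal basis for it into upper and lower blocks $P_0$ and $P_1$. Put

$$F=P_0+\lambda P_1,\qquad\tilde F=P_1-\bar\lambda P_0.$$

Then

$$\|Fx\|^2+\|\tilde Fx\|^2=(1+|\lambda|^2)\|x\|^2\le\gamma^2\|Fx\|^2,$$

so $\|\tilde FF^+\|^2\le\gamma^2-1$. Also $\Pi\tilde F=(1+|\lambda|^2)\Pi F'$. By (12),

$$\Delta h\le\frac{4r(\gamma^2-1)}{(1+|\lambda|^2)^2}.$$

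Taking $\alpha=(0,1)$ shows that $P_1$ has rank $j$. Thus the leading term of $\det F^*F$ is a positive multiple of $|\lambda|^{2j}$, and Green's formula gives $\int_{\mathbb C}\Delta h=4\pi j$. Integrating the last inequality yields $j\le r(\gamma^2-1)$.

For (c), use Example 2 with $p=4^q$ and $r=1$, and let $F$ and $\beta$ be as in (6). We have $\|F'(\lambda)\|\le q\kappa(\lambda)$. For $|\lambda|\le2$, inequalities (6) and (12) give $\Delta h\le64q^2/\beta^2$. Since $h(0)\le0$, the mean of $h$ over $|\lambda|=2$ is at most $64q^2/\beta^2$.

On that circle, (6) gives $h\ge2p\log(\beta2^{q-2})$. Hence

$$p\log(\beta2^{q-2})\le32q^2/\beta^2.$$

If $\beta>6q2^{-q}$, the left side exceeds $p$ and the right side is less than $p$. Therefore $\beta_j\le6q2^{-q}$. By (5), $\mu_{j+1}\ge2/(q+1)$, and the result follows from $2^q=\sqrt{(j+1)/q}$. □

## 3. Further discussion

For GMRES, (2) gives a $j$-dimensional space of initial residuals, each of which has relative residual norm at least $\inf_p\sigma_{j+k}(p(A))/\gamma$ at step $k$. The constant depends neither on the order of $A$ nor on its departure from normality. The proof does not, however, give an efficient way to compute this space.

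For complex pencils, Theorems 2.4 and 2.6 determine the best constant in (1) to within a factor of six. We do not know whether it equals $\sqrt{j+1}$. For fixed $k\ge2$, we do not know whether the growth $j^{k/2}$ in the complex case is necessary. Over $\mathbb R$ we make no claim of optimality for either the index or the constant, and Theorem 2.2 shows that both can be improved in (2) when $k=1$.
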